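# Shrink, Then Rotate Twice: A Short Proof that the Affine CycleCVAE Has No Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-consistent training can be extended to many-to-one mappings by letting a conditional variational autoencoder (CVAE) carry the information that one direction discards. Guo et al. (2021) supported this design with a guarantee for affine models: as the decoder variance tends to zero, every constrained local minimum is global, recovers the ground-truth mappings, and prunes the unneeded latent dimensions. Their proof imports two earlier results on non-convex log-determinant losses. We give a short, self-contained proof that needs neither. Shrinking one component of the decoder removes the second cycle from the problem, and two applications of one observation about plane rotations then identify every local minimum. No Hessian is computed and no stationary points are classified. The argument also replaces the limit by an explicit threshold on the variance.

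## 1 Introduction

Suppose each observation $x$ determines a label $y$, while many observations share the same label. A deterministic round trip $x\to\hat y\to\hat x$ must then lose information. The CycleCVAE of Guo et al. (2021) stores that information in a latent code $z$ and trains both round trips from unpaired samples. Their main theoretical result, Proposition 2, states that the affine version of this model has no bad local minima.

Two features make this result non-trivial. The two cycles share their parameters, so they cannot be optimized separately. Moreover, the $x$-cycle is already non-convex on its own. The original proof optimizes out the encoder first and then faces both difficulties in a coupled matrix objective.

We work in the opposite order. After reviewing earlier work in Section 2, we specify the model and state the result in Section 3. The proof, given in full in Section A, consists of three moves.

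1. **Shrink.** The $y$-cycle sees only the part of the decoder's error that is orthogonal to the hidden factor's subspace. Scaling that part to zero helps both cycles and makes the $y$-cycle loss constant.
2. **Rotate.** Rotating the latent coordinates shows that the decoder columns are orthogonal, so the loss splits into scalar problems.
3. **Rotate again.** Solving those problems leaves a loss of the type just handled. The same lemma now shows that the nonzero columns are principal directions.

## 2 Related Work

**Cycle-Consistent and Conditional Models.** The only earlier proof of the cycle-consistent result that we know is that of Guo et al. (2021). It adapts Corollary 3 of Dai et al. (2017) to obtain orthogonal columns. It then quotes a monotone-path result for trace-plus-log-determinant losses to identify the decoder covariance. Later studies of CVAEs describe global minimizers in models without a second cycle (Zheng et al., 2022; Wang and Ziyin, 2022; Dang et al., 2023). Our expansion of the $x$-cycle as a regularized matrix factorization is standard; compare Proposition 1 of Wang and Ziyin (2022).

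**Affine VAEs and Rotations.** The form of the optimal latent weights is that of probabilistic PCA (Tipping and Bishop, 1999). Dai et al. (2017) and Lucas et al. (2019) exclude bad local minima of ordinary affine VAEs by relating them to that model, whose stationary points require their own analysis.

The idea of rotating non-orthogonal decoder columns to lower the loss is not ours. It appears in Lucas et al. (2019) and in Rolínek et al. (2019), who minimize a product of column norms, and Lemma 5 below is a two-column version of it. Orthogonalizing columns by plane rotations goes back at least to Hestenes (1958). Rotation arguments also appear in recent landscape analyses of heteroscedastic PCA (Wang et al., 2026) and deep linear networks (Lejay et al., 2026).

What we add is the shrinking step and the second use of the rotation lemma, which replaces the landscape theory of probabilistic PCA. That second use relies on the theorem's hypothesis that the latent dimension is large enough.

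## 3 Formal Analysis

### 3.1 Affine CycleCVAE Model

Let $x\in\mathbb R^{r_x}$, $y\in\mathbb R^{r_y}$ and $z\in\mathbb R^{r_z}$. Norms are Euclidean or Frobenius. The decoder and inverse mapping are

$$h(y,z)=W_xy+V_xz+b_x,\qquad \hat y=h^+(x)=W_yx+b_y .$$

The encoder produces

$$z=\mu_z+S\xi,\qquad \mu_z=W_zx+b_z,\qquad S=\operatorname{diag}[s],$$

where $\xi\sim\mathcal N(0,I)$ is independent of the data. The signs of the $s_k$ are immaterial, so we take $s_k>0$. The objective is $\ell_{\rm cycle}=\ell_x+\ell_y$, where

$$\ell_x=\mathbb E\Big[\tfrac1\gamma\|x-h(\hat y,z)\|^2+\|\mu_z\|^2\Big]+r_x\log\gamma+\sum_{k=1}^{r_z}(s_k^2-\log s_k^2),\tag{1}$$

$$\ell_y=\mathbb E\big[\epsilon^\top\Sigma^{-1}\epsilon\big]+\log\det\Sigma .\tag{2}$$

Here $\gamma>0$ is the decoder variance, and

$$\epsilon=y-h^+(h(y,0)),\qquad \Sigma=\gamma I+KK^\top,\qquad K=W_yV_x .$$

These are the losses of Guo et al. with the biases written out, as in their proof and their conclusion.

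### 3.2 Properties of Global/Local Minima

**Definition 1 (Affine Surjective Model; Guo et al., 2021).** Matched pairs obey

$$x=Ay+Bu+c,\qquad y=Dx+e,$$

where $DA=I$, $DB=0$, $Dc=-e$ and $r_y<r_x$. The random vectors $y$ and $u$ are centered, uncorrelated, and have identity covariance. A combination $W'y+V'u$ has the same law as $y$ only when $W'=I$ and $V'=0$.

Write $\mathcal B=\operatorname{span}[B]$ and $r=\operatorname{rank}[B]$. Let $\lambda_1,\dots,\lambda_r$ be the nonzero eigenvalues of $BB^\top$, and let $\lambda_{\min}$ be the smallest, with $\lambda_{\min}=\infty$ if $r=0$. Since $DA=I$ and $DB=0$, we have $\operatorname{rank}[A,B]=r_y+r\le r_x$.

**Proposition 2.** *Assume Definition 1, let $r_z\ge r$, and fix $0<\gamma<\lambda_{\min}$. Subject to the constraint that $\hat y$ and $y$ have the same law, $\ell_{\rm cycle}$ attains its minimum and every local minimum is global. Every local minimum satisfies*

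$$W_x=A,\qquad V_x=[\widetilde B,\,0]P,\qquad b_x=c,\qquad W_y=\widetilde D,\qquad b_y=-\widetilde Dc,\tag{3}$$

*where $P$ is a permutation matrix, $\widetilde DA=I$ and $\widetilde DB=0$. Furthermore,*

$$\widetilde B=\big[\sqrt{\lambda_1-\gamma}\,f_1,\ \dots,\ \sqrt{\lambda_r-\gamma}\,f_r\big]$$

*for an orthonormal basis $f_1,\dots,f_r$ of $\mathcal B$ with $BB^\top f_k=\lambda_kf_k$. In particular, $\widetilde B$ has $\operatorname{rank}[B]$ columns and $\operatorname{span}[\widetilde B]=\operatorname{span}[B]$.*

This contains the original proposition. Guo et al. assume $r_z\ge r_c-r_y$, where

$$r_c=\operatorname{rank}\mathbb E[xx^\top]=\operatorname{rank}[A,B,c]\ge r_y+r,$$

so their hypothesis implies ours. They assert global optimality and (3) in the limit $\gamma\to0$. Here both hold for every $\gamma<\lambda_{\min}$, and $V_xV_x^\top\to BB^\top$, so the span is preserved in the limit.

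The implicit bijection of Guo et al. follows from the same calculation.

**Corollary 3.** *At any minimum in Proposition 2, exactly $r_z-r$ coordinates of $\mu_z$ vanish on the data space $c+\operatorname{span}[A,B]$, and these have $s_k=1$. If $\widetilde\mu_z$ collects the other coordinates, then $x\mapsto(y,\widetilde\mu_z)$ is a bijection from the data space onto $\mathbb R^{r_y}\times\mathbb R^r$.*

When $r_y+r=r_x$, the corresponding rows of $W_z$ and $b_z$ are zero, as in the original corollary. Otherwise the restriction to the data space is necessary, since the loss does not depend on how $W_z$ acts orthogonally to $\operatorname{span}[A,B]$.

### 3.3 Implications for a Learned Variance

One may also read the limit $\gamma\to0$ as the outcome of training $\gamma$ with the other parameters. That reading is covered too.

**Corollary 4.** *Keep the other assumptions of Proposition 2, but optimize $\gamma$ over $[\gamma_0,\infty)$, where $0<\gamma_0<\lambda_{\min}$. Then every local minimum has $\gamma=\gamma_0$, is global, and satisfies (3). If $\gamma$ ranges over $(0,\infty)$, there is no local minimum, and the optimal loss tends to $-\infty$ as $\gamma\to0$.*

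## 4 Conclusion

The affine CycleCVAE guarantee follows from Pythagoras' theorem, completing squares, and strict concavity of the logarithm. The proof also explains why the second cycle is harmless: under the distributional constraint, it penalizes only a decoder component that the first cycle already drives to zero.

# Supplementary Materials

## A Proof of Proposition 2

We first reduce the loss to a function that attains its minimum, and then show that all its local minima have the same value.

We say that a variable is *eliminated* when, with the others fixed, it has exactly one local minimizer, which is global and depends continuously on the others. Substituting that minimizer preserves the infimum and sends local minima to local minima.

**Lemma 5.** *Let $\alpha\ge0$. For a matrix $Z$ whose columns $p_k$ satisfy $\alpha+\|p_k\|^2>0$, put $\Phi(Z)=\sum_k\log(\alpha+\|p_k\|^2)$. If $Q=I$ locally minimizes $\Phi(ZQ)$ over orthogonal matrices $Q$, then the columns of $Z$ are pairwise orthogonal.*

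*Proof.* Rotate $(p_j,p_k)$ to $(p_j\cos t+p_k\sin t,\ p_k\cos t-p_j\sin t)$. The squared norms become $\|p_j\|^2+\eta(t)$ and $\|p_k\|^2-\eta(t)$, where $\eta(0)=0$ and $\eta'(0)=2p_j^\top p_k$. If $p_j^\top p_k\ne0$, small rotations realize all small values of $\eta$, of both signs. But $\Phi$ is strictly concave in $\eta$, so it has no local minimum at $\eta=0$. ∎

### A.1 Optimization over the part of the decoder seen by $\ell_y$

We have $\hat y=W_yAy+W_yBu+(W_yc+b_y)$. Comparing means and then using Definition 1, the constraint is equivalent to

$$W_yA=I,\qquad W_yB=0,\qquad b_y=-W_yc.\tag{4}$$

Thus $\hat y=y$, and the remaining parameters are unconstrained. Split the decoder uniquely as

$$h(y,z)=Ay+c+g(y,z)+g^\perp(y,z),$$

where $g$ and $g^\perp$ are affine maps into $\mathcal B$ and $\mathcal B^\perp$ respectively. Pythagoras' theorem and (4) give

$$\|x-h\|^2=\|Bu-g\|^2+\|g^\perp\|^2,\qquad h^+(h(y,z))=y+W_yg^\perp(y,z).\tag{5}$$

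Suppose $g^\perp\ne0$, and replace it by $tg^\perp$ with $t\ge0$. By the first identity in (5), $\ell_x$ is a constant plus $t^2\,\mathbb E\|g^\perp(y,z)\|^2/\gamma$. This is strictly increasing in $t$, because $(y,z)$ has nonsingular covariance.

By the second identity, $\epsilon$ and $K$ become $t\epsilon$ and $tK$. In an orthonormal eigenbasis of $KK^\top$, with eigenvalues $\kappa_i\ge0$, we obtain

$$\ell_y=\sum_{i=1}^{r_y}\left[\frac{t^2\,\mathbb E\epsilon_i^2}{\gamma+t^2\kappa_i}+\log(\gamma+t^2\kappa_i)\right],$$

which is nondecreasing in $t$.

The total loss therefore increases strictly along every ray from $g^\perp=0$, which eliminates $g^\perp$. What remains is $\ell_x+r_y\log\gamma$, and this does not depend on the choice of $(W_y,b_y)$ in (4).

### A.2 Optimization over offsets and encoder variances

We may assume that $B$ has $r$ columns. Indeed, write $B=B_0R$, where $B_0$ has $r$ columns and $RR^\top=I$, and replace $(B,u)$ by $(B_0,Ru)$. This preserves $x$, $BB^\top$ and the moment assumptions. Write $V=V_x$, with columns $v_k$, and set

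$$L=W_zA,\quad M=W_zB,\quad \nu=W_zc+b_z,\quad \Delta=W_x-A+VL,\quad \delta=b_x-c+V\nu .$$

Since $[A,B]$ has full column rank, the linear map $(W_z,b_z)\mapsto(L,M,\nu)$ is onto, hence open. Given $(V,L,\nu)$, the pair $(\Delta,\delta)$ is a translate of $(W_x,b_x)$. We may therefore treat $V,L,M,\nu,\Delta,\delta,s$ as independent variables. The condition $g^\perp=0$ says exactly that $\delta$ and the columns of $V$ and $\Delta$ lie in $\mathcal B$.

Now

$$\mu_z=Ly+Mu+\nu,\qquad x-h(y,z)=(B-VM)u-\Delta y-\delta-VS\xi .$$

All cross terms have mean zero, so

$$\begin{aligned}\ell_{\rm cycle}={}&\tfrac1\gamma\big(\|B-VM\|^2+\|\Delta\|^2+\|\delta\|^2\big)+\|L\|^2+\|M\|^2+\|\nu\|^2\\&+\sum_{k=1}^{r_z}\Big[s_k^2\big(1+\|v_k\|^2/\gamma\big)-\log s_k^2\Big]+(r_x+r_y)\log\gamma .\end{aligned}$$

Eliminate $\Delta,\delta,L,\nu$ by setting them to zero. This gives $W_x=A$ and $b_x=c$. Eliminate $s$ by setting $s_k^2=\gamma/(\gamma+\|v_k\|^2)$. We are left with $\ell_{\rm cycle}=F+r_z+(r_x+r_y)\log\gamma$, where

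$$F(V,M)=\tfrac1\gamma\|B-VM\|^2+\|M\|^2+\sum_{k=1}^{r_z}\log\big(1+\|v_k\|^2/\gamma\big),\qquad v_k\in\mathcal B.\tag{6}$$

The function $F$ is continuous and tends to infinity with $\|V\|+\|M\|$, so it attains its minimum.

### A.3 Optimization over rotations

Let $(V,M)$ be any local minimum of $F$.

**First rotation.** For orthogonal $Q$, the change $(V,M)\mapsto(VQ,Q^\top M)$ preserves the first two terms of (6). By Lemma 5 with $\alpha=\gamma$, the columns of $V$ are orthogonal. They lie in $\mathcal B$, which has dimension $r\le r_z$. After permuting latent coordinates, we can therefore write

$$v_k=a_kf_k\quad(k\le r),\qquad v_k=0\quad(k>r),\tag{7}$$

where $f=[f_1,\dots,f_r]$ is an orthonormal basis of $\mathcal B$ and $a_k\ge0$. Zero values of $a_k$ are allowed at this stage.

Restrict $F$ to matrices $V$ of the form (7), with $a$ and $f$ free to vary. Our point remains a local minimum. Let $m_k^\top$ be the rows of $M$. Expanding in the basis $f$ gives

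$$\|B-VM\|^2=\sum_{k\le r}\|B^\top f_k-a_km_k\|^2 .$$

Put $\sigma_k=\gamma+a_k^2\in[\gamma,\infty)$. Completing the square eliminates $M$, with

$$m_k=\frac{a_k}{\sigma_k}B^\top f_k\quad(k\le r),\qquad m_k=0\quad(k>r),\tag{8}$$

and leaves

$$F=\sum_{k\le r}\left[\frac{\|B^\top f_k\|^2}{\sigma_k}+\log\frac{\sigma_k}{\gamma}\right].\tag{9}$$

Everything so far holds for every $\gamma>0$.

**Second rotation.** For $p>0$, the function $p/\sigma+\log\sigma$ strictly decreases for $\sigma<p$ and strictly increases for $\sigma>p$. Every unit vector $f_k\in\mathcal B$ satisfies $\|B^\top f_k\|^2\ge\lambda_{\min}>\gamma$. We can therefore eliminate $\sigma_k$ by setting $\sigma_k=\|B^\top f_k\|^2$, which leaves

$$F=r-r\log\gamma+\sum_{k\le r}\log\|B^\top f_k\|^2.\tag{10}$$

For orthogonal $Q$, the matrix $fQ$ is again an orthonormal basis of $\mathcal B$. Lemma 5 with $\alpha=0$ and $Z=B^\top f$ thus gives $f_j^\top BB^\top f_k=0$ for $j\ne k$.

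Hence $f$ diagonalizes $BB^\top$ on $\mathcal B$. After reordering, $\sigma_k=\lambda_k$ and $a_k=\sqrt{\lambda_k-\gamma}$.

### A.4 Final Pieces

By (10), every local minimum of $F$ has the value $r+\sum_k\log(\lambda_k/\gamma)$. A global minimum exists and is one of them, so all of them are global. The reductions preserve the infimum and send local minima to local minima, so the same is true of $\ell_{\rm cycle}$.

Finally, (4) gives the stated $W_y$ and $b_y$, Section A.2 gives $W_x$ and $b_x$, and (7) gives $V_x$. ∎

## B Proof of Corollary 3

Since $L=0$ and $\nu=0$, we have $\mu_z=Mu$ at every point $x=Ay+Bu+c$ of the data space. For $k>r$, equations (7) and (8) give $\mu_{z,k}=0$ and $s_k=1$. For $k\le r$, they give

$$\mu_{z,k}=\frac{\sqrt{\lambda_k-\gamma}}{\lambda_k}\,f_k^\top Bu .$$

These are the coordinates of $Bu$ in the basis $f$, multiplied by nonzero constants. The map $x\mapsto(y,\widetilde\mu_z)$ therefore has the inverse

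$$x=Ay+c+\sum_{k\le r}\frac{\lambda_k}{\sqrt{\lambda_k-\gamma}}\,\mu_{z,k}\,f_k .\qquad ∎$$

## C Proof of Corollary 4

Fix any $\gamma>0$. By Section A up to (9), a global minimum exists at this $\gamma$, and every local minimum at this $\gamma$ has loss

$$\sum_{k\le r}\left[\frac{\|B^\top f_k\|^2}{\sigma_k}+\log\sigma_k\right]+r_z+(r_x+r_y-r)\log\gamma$$

for some basis $f$ and some $\sigma_k\ge\gamma$.

Hold $(\sigma,f)$ fixed and decrease $\gamma$. The conditions $\sigma_k\ge\gamma$ persist, and the substitutions in Section A give a continuous feasible path of parameters. The loss strictly decreases along this path and tends to $-\infty$ as $\gamma\to0$, because $r_x+r_y-r>0$. This proves the claim for $(0,\infty)$.

On $[\gamma_0,\infty)$, the same path shows that every local minimum has $\gamma=\gamma_0$. It also shows that the optimal loss at any larger $\gamma$ exceeds the optimal loss at $\gamma_0$. Proposition 2, applied at $\gamma_0$, completes the proof. ∎
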